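\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hf}{\tfrac12}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Knockout Tournaments with Three Voters Are Hard to Fix and, under Strategic Voting, Hard to Predict}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A commission selects one of $m=2^n$ candidates through a balanced knockout tournament, deciding every match by majority. We show that three voters already make this procedure intractable. For sincere voters, it is NP-complete to decide whether a given candidate wins under some bracket, and also whether every candidate does. For any fixed $0<\varepsilon<1$, it is even NP-hard to distinguish the profiles that admit all $m$ candidates as winners from those that admit at most $m^{\varepsilon}$. For fully informed strategic voters who decide the matches one at a time, round by round and from left to right, recognizing the winner of a \emph{given} bracket is PSPACE-complete. These results hold for profiles without majority ties and for every fixed number of voters other than $1$, $2$ and $4$, for which the problems are trivial. Finally, for every $n\geq3$ we give a profile of three strategic voters that admits all candidates as winners.
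\end{abstract}

\section{Introduction}

The winner of a knockout tournament may depend on the initial order of the candidates, called the \emph{bracket}. The \emph{tournament fixing problem} asks whether the organizer can choose a bracket under which a given candidate wins~\cite{Lang,W2010,Vu}. Aziz et al.~\cite{Aziz} proved that it is NP-complete when the results of the pairwise matches are arbitrary. It can be solved in time $2^m m^{O(1)}$ for $m$ candidates~\cite{KimW}, and it remains hard under several local restrictions around the favorite~\cite{Liu}. In various random models, all candidates can win with high probability~\cite{KSW,MS}.

De Baets and De Santis~\cite{DD} considered tournaments in which a commission decides the matches, and made the size of the commission the object of study. For $n\geq 3$, they constructed a profile of $4n-3$ voters under which each of $2^n$ candidates wins for a suitable bracket. A small commission can therefore leave the whole decision to the organizer. It is natural to ask whether one can tell when this happens. The theorem of Aziz et al.\ does not by itself settle this, since most majority graphs require $\Omega(m/\log m)$ voters~\cite{Stearns}.

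Hardness with a fixed number of voters was studied systematically, for other voting rules, by Bachmeier et al.~\cite{Bachmeier}. The case of three voters tends to be the most resistant. For Kemeny's rule it stayed open for twenty-five years~\cite{Madarasi,Peters}. For tournament fixing, we know of no earlier hardness result with any fixed number of voters.

A second issue is that the voters of~\cite{DD} are sincere, whereas a voter may gain by supporting a candidate she dislikes in an early round. Such \emph{sophisticated} voting~\cite{Farquharson,MN} is well understood for amendment agendas, in which the current winner meets the other candidates one after another. There the outcome is Pareto optimal and can be computed in polynomial time~\cite{Miller,SW}, and Banks~\cite{Banks85} characterized the outcomes that the organizer can obtain. The closest work on other formats that we know of is his analysis of two amendment agendas followed by a final~\cite{Banks89}. Chaudhary, Molter and Zehavi~\cite{CMZ} studied a different problem, in which a coalition of players throws matches with random outcomes. They proved hardness for every level of the polynomial hierarchy, and PSPACE-completeness for a generalized format.

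We address the following questions.
\begin{itemize}
\item[\bf{Q1}] For a small commission, can one decide efficiently whether a given candidate can be made the winner?
\item[\bf{Q2}] Can one recognize efficiently the profiles that admit all candidates as winners?
\item[\bf{Q3}] If the commission votes strategically, can one at least compute the winner of a given bracket?
\end{itemize}
Unless $\mathrm{P}=\mathrm{NP}$, all three answers are negative, already for three voters. With sincere voting, the problems in {\bf Q1} and {\bf Q2} are NP-complete (Theorems~\ref{thm:fix} and~\ref{thm:all}). Moreover, it is NP-hard to distinguish an organizer who can elect anyone from one who can elect at most $m^\varepsilon$ candidates. With matches decided one at a time in the order of the board, the problem in {\bf Q3} is PSPACE-complete (Theorem~\ref{thm:pspace}). To our knowledge, the answers to {\bf Q2} and {\bf Q3} are new even for an unrestricted number of voters.

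For {\bf Q1}, we follow Aziz et al.\ in forcing most of the bracket and encoding a formula in the first rounds. Our forcing structure and gadgets are designed so that three preference lists produce them. For {\bf Q2}, we embed an instance of {\bf Q1} in a larger profile where almost every candidate can win only by solving that instance. For {\bf Q3}, the first round assigns the variables of a quantified formula and the later rounds evaluate it. A majority cycle provides the negations; computing with such a cycle is an idea also used for voting trees in~\cite{IIL}.

Section~\ref{sec:not} fixes the notation. Sections~\ref{sec:fix} and~\ref{sec:all} answer {\bf Q1} and {\bf Q2}. Section~\ref{sec:str} answers {\bf Q3}, extends the results to other sizes of the commission, and shows that three strategic voters can also admit all candidates as winners. Section~\ref{sec:con} lists some open problems.

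\section{Notations and definitions}\label{sec:not}

We write $[k]=\{1,\ldots,k\}$, and $[l,h]$ for an interval of integers. A \emph{voting profile} $R$ is a collection of $\#R$ preference lists, that is, linear orders on the candidates, written from best to worst. Candidate $a$ \emph{beats} $b$, written $a\to b$, if more than half of the lists place $a$ before $b$. For sets, $X\to Y$ means that every member of $X$ beats every member of $Y$. These arrows form the \emph{majority graph}. We only consider \emph{strict} profiles, in which no pair of candidates is tied. Every profile with three voters is strict.

We sometimes specify a list by scores. Higher scores are preferred, and equal scores are ordered arbitrarily.

A \emph{bracket} is an ordering of the $m=2^n$ candidates. In each round, the first remaining candidate meets the second, the third meets the fourth, and so on. A \emph{block} of size $2^k$ consists of the positions $j2^k+1,\ldots,(j+1)2^k$ for some $j$, and it has a single survivor after $k$ rounds. Until Section~\ref{sec:str}, voting is \emph{sincere}: $a$ wins a match against $b$ if and only if $a\to b$.

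\begin{definition}
The set of candidates that win under at least one bracket, when the voters of $R$ are sincere, is denoted by $\W(R)$.
\end{definition}

The candidates eliminated by $a$ are the \emph{victims} of $a$. Making them the children of $a$ defines the \emph{elimination tree} of the bracket. If $a$ wins exactly $k$ matches, then its victims win $0,1,\ldots,k-1$ matches, respectively, and $a$ together with its descendants fills a block of size $2^k$.

To construct brackets, we use the standard \emph{binomial tree} $\B_n$~\cite{Lang,W2010}. Its vertices are $0,\ldots,2^n-1$ and its root is $0$. Put $\rho(0)=n$. For $v>0$, let $2^{\rho(v)}$ be the largest power of $2$ dividing $v$, and let the parent of $v$ be
\[
p(v)=v-2^{\rho(v)}\,.
\]
The children of $v$ are the vertices $v+2^i$ with $0\leq i<\rho(v)$, and $\rho(v+2^i)=i$. The depth of $v$ is the number of ones in its binary expansion.

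\begin{lemma}\label{lem:bin}
Place $2^n$ candidates on the vertices of $\B_n$ so that every parent beats its children. Then listing them in the order of the vertices gives a bracket won by the candidate at the root.
\end{lemma}

\begin{proof}
By induction on $i$, the matches of round $i+1$ are between $v$ and its child $v+2^i$, for the multiples $v$ of $2^{i+1}$.
\end{proof}

\section{Construction of a profile that is hard to fix}\label{sec:fix}

Let $\varphi$ be a formula in conjunctive normal form with clauses $1,\ldots,q$, each consisting of three occurrences of literals. Put $K=3q$. Number the occurrences $1,\ldots,K$ so that those of each variable are consecutive, with the positive ones before the negative ones. Let $M=2^n$ be the least power of $2$ with $M\geq32K$. We construct a profile $R_\varphi$ on $M$ candidates.

\medskip\noindent\emph{The frame.}
Exactly $M/32$ of the integers in $[0,M/16-1]$ have an even number of binary ones. Choose $K$ of them, say $e_1,\ldots,e_K$, and call the vertices
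\[
a_i=16e_i+12\,,\qquad b_i=16e_i+6\qquad(i\in[K])
\]
of $\B_n$ \emph{slots}. The slots have even depth, and none is a descendant of another. We have $\rho(a_i)=2$, $\rho(b_i)=1$, and
\begin{equation}\label{eq:last}
\rho(v)=\rho(p(v))-1\qquad\text{for every slot }v\,.
\end{equation}
Delete the $4K$ proper descendants of the slots. The remaining vertices form the \emph{frame} $F$, and those that are not slots are called \emph{ordinary}. Every nonzero vertex of $F$ has an ordinary parent, and all children of an ordinary vertex lie in $F$.

To each slot we assign an interval:
\[
I(a_i)=[3i-2,3i]\,,\qquad
I(b_i)=\begin{cases}
[1,3K]&\text{if $i$ is the last occurrence of its variable},\\
[3i,3i+1]&\text{otherwise}.
\end{cases}
\]

\noindent\emph{The other candidates.}
The deleted vertices are replaced by a set $U=\{u_1,\ldots,u_{3K}\}$ and a set $Y$ of $K$ \emph{targets}. Each of these candidates has a \emph{strength} $\sigma$. For each clause $j$, there are three targets, of strengths $4j$, $4j$ and $4j+2$.

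The two \emph{ends} of occurrence $i$ are $u_{3i-2}$ and $u_{3i}$. Its \emph{good} end is $u_{3i}$ if the occurrence is positive, and $u_{3i-2}$ if it is negative. If occurrence $i$ lies in clause $j$, then its good end has strength $4j+3$ and its other end has strength $4j+1$. Finally, $\sigma(u_{3i-1})=0$.

\medskip\noindent\emph{The voters.}
With the convention $p(0)=-1$, the profile $R_\varphi$ on $F\cup U\cup Y$ is given by the following scores.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|ccc}
\text{candidate}&\text{voter 1}&\text{voter 2}&\text{voter 3}\\\hline
\text{ordinary $v$ of even depth}&M-v&v+\hf&p(v)\\
\text{ordinary $v$ of odd depth}&M-v&p(v)&v+\hf\\
\text{slot $v$ with $I(v)=[l,h]$}&-l+\hf&M+h+\hf&p(v)\\
u_k\in U&-k&M+k&M+\sigma(u_k)\\
y\in Y&-M&2M&M+\sigma(y)
\end{array}
\]
Note that voter 3 ranks candidate $0$ last.

\begin{lemma}\label{lem:arrows}
The majority graph of $R_\varphi$ has the following properties.
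\begin{itemize}
\item[(a)] An ordinary vertex $v$ beats its children. It is beaten by all of $U\cup Y$ and by every $w\in F$ with $p(w)>v$.
\item[(b)] A slot $v$ beats no target, and it beats $u_k$ if and only if $k\in I(v)$.
\item[(c)] For $u\in U$ and $y\in Y$, we have $u\to y$ if and only if $\sigma(u)>\sigma(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Voter 1 prefers $v$ to its children. So does voter 2 if $v$ has even depth, and voter 3 if $v$ has odd depth: this voter gives $v$ the score $v+\hf$ and each child the score $v$. Here we use that slots have even depth. Voters 2 and 3 both give $v$ at most $v+\hf$, and they both give at least $v+1$ to the candidates in the second assertion.

(b) Voters 2 and 3 prefer every target to $v$. Voter 3 prefers $u_k$ to $v$. Voter 1 prefers $v$ to $u_k$ exactly when $k\geq l$, and voter 2 does so exactly when $k\leq h$.

(c) Voter 1 prefers $u$ and voter 2 prefers $y$. Voter 3 decides by the strengths, which are never equal.
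\end{proof}

The next lemma shows that candidate $0$ can win only by following the frame.

\begin{lemma}\label{lem:force}
In a bracket won by $0$, every $v\in F$ wins exactly $\rho(v)$ matches, and the victims of every ordinary vertex are exactly its children in $\B_n$.
\end{lemma}

\begin{proof}
We use induction on $v$. The root wins $n=\rho(0)$ matches. If $v>0$, then the children of $p(v)$ are its victims, so they win $0,\ldots,\rho(p(v))-1$ matches in some order. The siblings smaller than $v$ account for the numbers $0,\ldots,\rho(v)-1$. Hence $v$ wins at least $\rho(v)$ and at most $\rho(p(v))-1$ matches. For a slot, \eqref{eq:last} completes the step.

Let $v$ be ordinary, possibly the root. By Lemma~\ref{lem:arrows}(a), a victim $w$ of $v$ is a nonzero vertex of $F$ with $p(w)\leq v$. If $p(w)<v$, then $w$ is a victim of $p(w)$ by induction, which is impossible. Thus all victims of $v$ are among its $\rho(v)$ children. Since $v$ wins at least $\rho(v)$ matches, both assertions follow.
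\end{proof}

\begin{lemma}\label{lem:sat}
We have $0\in\W(R_\varphi)$ if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Consider a bracket won by $0$. By Lemma~\ref{lem:force}, all nonzero vertices of $F$ are eliminated by ordinary vertices, and the slots have $3K$ victims in total. By Lemma~\ref{lem:arrows}(b), these victims are exactly the members of $U$, and each slot eliminates only candidates with indices in its interval. Precisely one victim of each $a_i$ wins a match; call it \emph{active}. The victims of the $K$ active candidates can only be targets. Hence the active candidates eliminate the $K$ targets, one each.

Fix a clause $j$. There are $3(q-j)+1$ targets of strength at least $4j+2$. By Lemma~\ref{lem:arrows}(c), at least as many active candidates have strength at least $4j+3$. At most $3(q-j)$ of them come from later clauses, and none comes from an earlier clause. Therefore, the good end of some occurrence in clause $j$ is active.

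Suppose that a positive occurrence $i$ and a negative occurrence $i'$ of the same variable both have an active good end. Then $i<i'$, slot $a_i$ eliminates $u_{3i}$, and slot $a_{i'}$ eliminates $u_{3i'-2}$. The slots $b_i,\ldots,b_{i'-1}$ and $a_{i+1},\ldots,a_{i'-1}$ have $3(i'-i)-2$ victims, whose indices must all lie in $[3i+1,3i'-3]$. This interval has only $3(i'-i)-3$ elements, a contradiction. Thus we can make true all literals whose good end is active, and this satisfies $\varphi$.

Conversely, take a satisfying assignment. We place $U\cup Y$ on the deleted vertices of $\B_n$. Consider a variable with occurrences $i_0,\ldots,i_1$. For each $i\in[i_0,i_1]$, place $u_{3i-1}$ on the leaf child of $a_i$.
\begin{itemize}
\item If the variable is true, place $u_{3i}$ on the other child of $a_i$. Place $u_{3i+1}$ below $b_i$ for $i<i_1$, and $u_{3i_0-2}$ below $b_{i_1}$.
\item If it is false, place $u_{3i-2}$ on the other child of $a_i$, and $u_{3i}$ below $b_i$.
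\end{itemize}
Each member of $U$ is used once. The non-leaf child of $a_i$ holds an end of occurrence $i$, which is the good end whenever the literal is true. The three such ends in clause $j$ have strength at least $4j+1$, and at least one has strength $4j+3$. So the three targets of clause $j$ can be placed below them, each below a stronger candidate. By Lemmas~\ref{lem:bin} and~\ref{lem:arrows}, candidate $0$ wins the resulting bracket.
\end{proof}

The profile $R_\varphi$ has $M<192q$ candidates and is computed in polynomial time. A winning bracket is a certificate, so we have proved the following.

\begin{theorem}\label{thm:fix}
Given a profile $R$ with three voters and a candidate $x$, it is NP-complete to decide whether $x\in\W(R)$.
\end{theorem}

\section{Profiles admitting all candidates as winners}\label{sec:all}

Let $R=(L_1,L_2,L_3)$ be a profile on a set $T$ of $M=2^n\geq64$ candidates, and let $x$ be the last candidate of $L_3$. For an even integer $d\geq6$, we construct a profile $R^{(d)}$ on $m=2^dM$ candidates.

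We add to $T$ two \emph{gates} $g,g'$ and candidates $c_2,\ldots,c_{d-1}$, and we write $c_d=x$. The remaining $m-M-d$ candidates form the \emph{bulk}. It is divided into classes $A,B,C$ of sizes as equal as possible. Since $M\leq m/64$ and $d\leq m/64$, each class has at least $31m/96-1\geq m/4+3$ members. With each class in an arbitrary order, the three lists of $R^{(d)}$ are
\begin{equation}\label{eq:lists}
\begin{array}{l}
(A,\ B,\ g,\ C,\ g',\quad c_2,c_3,\ldots,c_{d-1},\quad L_1)\,,\\[2pt]
(L_2,\quad c_{d-2},c_{d-1},\quad\ldots,\quad c_4,c_5,\quad c_2,c_3,\quad C,\ g',\ A,\ B,\ g)\,,\\[2pt]
(L_3\setminus\{x\},\quad c_{d-1},c_d,\quad\ldots,\quad c_3,c_4,\quad g,\ g',\ c_2,\quad B,\ C,\ A)\,.
\end{array}
\end{equation}
Give \emph{level} $0$ to the bulk, level $1$ to the gates, level $i$ to $c_i$, and level $d+1$ to $T\setminus\{x\}$. The majority graph on $T$ is unchanged, and \eqref{eq:lists} yields the following arrows.
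\begin{itemize}
\item[(i)] $A\to B\to C\to A$ and $A\cup B\to g\to C\to g'\to A\cup B$.
\item[(ii)] $\{g,g'\}\to c_2\to c_3\to\cdots\to c_d$.
\item[(iii)] A candidate beats all candidates that are at least two levels below it.
\end{itemize}
Each arrow in (ii) is supported by voter 1 and by one other voter. Those in (iii) are supported by voters 2 and 3.

\begin{lemma}\label{lem:no}
If $x\notin\W(R)$, then no bulk candidate belongs to $\W(R^{(d)})$. In particular, $|\W(R^{(d)})|\leq M+d$.
\end{lemma}

\begin{proof}
Suppose that a bulk candidate wins. From parent to child in the elimination tree, the level increases by at most one, by (iii), and the number of matches won decreases by at least one. The root has level $0$ and wins $n+d$ matches, so $x$ wins at most $n$ matches. Since $x$ is the only candidate of level $d$, every member of $T\setminus\{x\}$ is a descendant of $x$. Thus $x$ wins a block of size at most $M$ that contains $T$. This block is a bracket on $T$, so $x\in\W(R)$.
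\end{proof}

\begin{lemma}\label{lem:yes}
If $x\in\W(R)$, then all $m$ candidates belong to $\W(R^{(d)})$.
\end{lemma}

\begin{proof}
We prepare two kinds of blocks. First, let $z$ be a bulk candidate or a gate. By (i), $z$ beats an entire class. Place $z$ at the root of $\B_k$, fill depth $1$ with members of that class, and continue through the classes in the cyclic order $A,B,C$ as the depth increases. By Lemma~\ref{lem:bin}, this gives a block won by $z$, which we call a \emph{cyclic block}. For each residue $r$ modulo $3$,
\[
\sum_{i\equiv r\ (\mathrm{mod}\ 3)}\binom ki=\frac{2^k+2\cos\big((k-2r)\pi/3\big)}{3}\leq\frac{2^k+2}{3}\,.
\]
Hence the classes are large enough to form two disjoint cyclic blocks of sizes $m/2$ and $m/4$, with a given bulk candidate and a given gate as their winners, in either order.

Second, let $Q_d$ be a bracket on $T$ won by $x$. For $i=d-1,\ldots,2$, let $Q_i$ consist of $c_i$, then $|Q_{i+1}|-1$ blanks, then $Q_{i+1}$. The block $Q=Q_2$ has size $m/4$ and contains all candidates of level at least $2$. If its blanks are filled with bulk candidates, then $c_i$ wins $Q_i$ for every $i$, by (ii) and (iii). This remains true if a blank of $Q_3$ is filled with a gate.

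We now construct a winning bracket for each candidate $z$.

\emph{Levels $0$ and $1$.} By (i), there is a candidate $z'$ with $z\to z'$ such that one of $z,z'$ is a gate and the other is in the bulk. Use a cyclic block won by $z$ as the first half, a cyclic block won by $z'$ as the third quarter, and $Q$ as the last quarter. Put the other gate in a blank of $Q_3$, and the unused bulk candidates in the other blanks. Then $z'$ beats $c_2$ in the semifinal, and $z$ beats $z'$ in the final.

\emph{Level $2$.} Use $Q$ as the last quarter. Outside $Q$, pair each gate in the first round with a bulk candidate that beats it. Fill all other positions with bulk candidates. After winning $Q$, candidate $c_2$ meets only bulk candidates, and so it wins.

\emph{Level at least $3$.} Let $Q'$ be the largest block of $Q$ won by $z$ when the blanks hold bulk candidates. By (iii), $Q'$ does not depend on which bulk candidates are used. Move $Q'$ to the beginning of the bracket, leaving blanks in its place, and use what remains of $Q$ as the last quarter. Use a cyclic block won by $g$ as the third quarter, put $g'$ in the first half outside $Q'$, and fill all other positions with bulk candidates. The candidate that eliminated $z$ in $Q$ now beats a bulk candidate instead. Hence $c_2$ still wins the last quarter, and then loses to $g$. After winning $Q'$, candidate $z$ meets only candidates of level at most $1$, and so it wins.
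\end{proof}

\begin{theorem}\label{thm:all}
Consider profiles $R$ with three voters and $m$ candidates, where $m$ is a power of $2$.
\begin{itemize}
\item[(a)] It is NP-complete to decide whether $|\W(R)|=m$.
\item[(b)] For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish $|\W(R)|=m$ from $|\W(R)|\leq m^\varepsilon$.
\item[(c)] Under the Exponential Time Hypothesis, neither the problem in (a) nor that in Theorem~\ref{thm:fix} can be solved in time $2^{o(m)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply the construction to $R_\varphi$, for which $x=0$ and $M\geq128$. By Lemmas~\ref{lem:sat}, \ref{lem:no} and~\ref{lem:yes}, all candidates of $R_\varphi^{(d)}$ can win if $\varphi$ is satisfiable, and at most $M+d<m$ can win otherwise.

For (a), take $d=6$; a list of $m$ brackets certifies a positive answer. For (b), take $d=2\lceil n/\varepsilon\rceil$. Then $m$ is polynomial in $M$, and $m^\varepsilon\geq M^2\geq M+d$ once $M$ is large enough, which we ensure by repeating clauses. For (c), both $R_\varphi$ and $R_\varphi^{(6)}$ have $O(q)$ candidates, and the hypothesis excludes an algorithm for 3-SAT with running time $2^{o(q)}$~\cite{IPZ}.
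\end{proof}

By (b), the number of possible winners cannot be approximated within a factor $m^{1-\varepsilon}$ in polynomial time, unless $\mathrm{P}=\mathrm{NP}$. Part (c) matches the algorithm of~\cite{KimW} up to the constant in the exponent. For unrestricted majority graphs, the corresponding bound for fixing already follows from the linear size of the reduction in~\cite{Aziz}; see~\cite{Liu}.

\section{Strategic voters}\label{sec:str}

We now assume that the matches are held one at a time, round by round and from left to right, and that each result is announced before the next vote. The voters know the profile and care only about the final winner. Following~\cite{Farquharson,MN}, in each match a voter supports the result that leads to the final winner she prefers.

A \emph{position} is the queue of remaining candidates. The first two meet, and the survivor moves to the back. Write $a*b$ for the majority winner of $a$ and $b$, with $a*a=a$.

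\begin{definition}
The \emph{strategic winner}, or \emph{value}, of a position is given by $s(x_1)=x_1$ and
\begin{equation}\label{eq:rec}
s(x_1,\ldots,x_k)=s(x_3,\ldots,x_k,x_1)*s(x_3,\ldots,x_k,x_2)\,.
\end{equation}
\end{definition}

In particular, the value of a position at the start of the semifinals is
\begin{equation}\label{eq:semi}
s(a,b,c,d)=\big((a*c)*(a*d)\big)*\big((b*c)*(b*d)\big)\,.
\end{equation}

\begin{example}{\rm
Take the lists $(1,2,3,4)$, $(2,3,4,1)$, $(4,1,2,3)$ and the bracket $(1,2,3,4)$. Sincere voters elect $1$. Strategic voters foresee that sending $1$ to the final leads to the election of $4$, whereas sending $2$ leads to the election of $2$. Since $2\to4$, they elect $2$.}
\end{example}

A position is \emph{reachable} if it arises from some choice of results, whether or not the voters would choose them.

\begin{lemma}\label{lem:dom}
Let $V$ be the set of values of the positions reachable from $P$ in a fixed number of matches. Then $s(P)\in V$. If $\emptyset\neq X\subseteq V$ and $X\to V\setminus X$, then $s(P)\in X$.
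\end{lemma}

\begin{proof}
By \eqref{eq:rec}, $s(P)$ is a parenthesized product of all these values. For $a,b\in V$, the product $a*b$ lies in $V$, and it lies in $X$ whenever $a$ or $b$ does.
\end{proof}

It is convenient to allow repetitions in a position. Given a profile on a set of \emph{types}, recursion \eqref{eq:rec} defines $s(\mathbf w)$ for every word $\mathbf w$ of types, and Lemma~\ref{lem:dom} still applies. A word of length $2^n$ gives an actual bracket as follows. Make each of its entries a separate candidate. In every list, replace each type by its copies, in their order of appearance in $\mathbf w$. The type of $a*b$ is the product of the types of $a$ and $b$, so the strategic winner has type $s(\mathbf w)$.

\medskip\noindent\emph{The formula.}
It is PSPACE-complete to decide the truth of a quantified Boolean formula in conjunctive normal form~\cite{SM}. We may assume that it has the form
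\[
\Phi=\exists\xi_1\,\forall\xi_2\cdots\exists\xi_{r-1}\,\forall\xi_r\ \psi\,,
\]
where $\psi$ has clauses $1,\ldots,q$ and \emph{the clauses containing any given literal are consecutive}. To achieve this, replace each occurrence of a literal $\ell$ by a new variable $\zeta$, quantified existentially after all original variables, and add the clause $\ell\vee\neg\zeta$. Group the added clauses according to $\ell$. Then insert unused variables to make the quantifiers alternate.

\medskip\noindent\emph{The types.}
Put $N=r+1+q$. There are $N$ \emph{terms} $t_1,\ldots,t_N$, each with a \emph{color} modulo $3$. For $j\leq r+1$, the term $t_j$ has color $j$. The term $t_{r+1+i}$ represents clause $i$ and has color $r+2$.

For each color $c$ and each nonempty interval $I\subseteq[N+1]$, there is a \emph{blocker} $k(c,I)$. It \emph{blocks} the terms of color $c$ whose index lies in $I$. Thus $k_0=k(0,\{N+1\})$ blocks nothing. One further blocker $\omega$ blocks all terms. Finally, there are three special types $\theta,\delta,\beta$. The scores are the following pairs, compared lexicographically.
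\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|ccc}
\text{type}&\text{voter 1}&\text{voter 2}&\text{voter 3}\\\hline
t_j\text{ of color }0&(1,j)&(2,-j)&(3,-j)\\
t_j\text{ of color }1&(2,-j)&(3,-j)&(1,j)\\
t_j\text{ of color }2&(3,-j)&(1,j)&(2,-j)\\
k(0,[l,h])&(1,h+\hf)&(0,0)&(3,-l+\hf)\\
k(1,[l,h])&(0,0)&(3,-l+\hf)&(1,h+\hf)\\
k(2,[l,h])&(0,0)&(1,h+\hf)&(2,-l+\hf)\\
\omega&(4,0)&(0,0)&(4,0)\\
\theta&(0,1)&(0,1)&(4,1)\\
\delta&(5,0)&(5,0)&(-1,0)\\
\beta&(-1,0)&(5,1)&(-1,1)
\end{array}
\]

\begin{lemma}\label{lem:types}
The majority graph on the types has the following properties.
\begin{itemize}
\item[(a)] Terms of color $c+1$ beat terms of color $c$. Within a color, the smaller index wins.
\item[(b)] A blocker beats a term if and only if it blocks it.
\item[(c)] Every term beats $\theta$, and $\theta$ beats every blocker.
\item[(d)] We have $\delta\to y\to\beta\to\delta$ for every type $y\notin\{\delta,\beta\}$.
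\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (d) are read off the table. For (b), voters 1 and 3 prefer $\omega$ to all terms. Consider $k(c,[l,h])$. The voter who gives it $(0,0)$ prefers every term to it. A second voter ranks color $c$ last among the colors, and so prefers all terms of other colors to it. Against a term $t_j$ of color $c$, the blocker obtains this second vote exactly when $j\leq h$, and the remaining vote exactly when $j\geq l$. For (c), voters 1 and 2 prefer every term to $\theta$. Against a blocker, $\theta$ is supported by voter 3 and by the voter who gives that blocker $(0,0)$.
\end{proof}

\noindent\emph{The bracket.}
For each $j\in[r]$ we define two pairs of blockers. The first is \emph{exit} $j$:
\[
k_{2j-1}=k(j,\{j\})\,,\qquad k'_{2j-1}=k(j+1,[j+1,N])\,.
\]
The exit is \emph{declined} if $k_{2j-1}$ survives their match, and \emph{taken} if $k'_{2j-1}$ does. The second pair chooses the truth value of $\xi_j$. Here $k_{2j}$ has color $r+2$, and its interval consists of the indices $r+1+i$ of the clauses $i$ containing $\xi_j$. The blocker $k'_{2j}$ is defined likewise for $\neg\xi_j$. For a literal that does not occur, we use $k_0$.

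Let $H$ be the least power of $2$ with $H\geq\max\{N,2r\}$. Put $t_j=t_N$ for $N<j\leq H$, and $k_i=k_i'=k_0$ for $2r<i\leq H$. With exponents denoting repetition, define the word
\[
\mathbf w=
\underbrace{t_1^2\,t_2^2\cdots t_H^2\ \ \theta^{2H}\ \ \delta^{4H^2-4H}}_{\text{first half}}\ \
\underbrace{k_1k_1'\,\omega^{2H-2}\ \cdots\ k_Hk_H'\,\omega^{2H-2}}_{\text{third quarter}}\ \
\underbrace{\beta^{2H^2}}_{\text{last quarter}}
\]
of length $8H^2$. We evaluate it from the last rounds backwards.

\begin{lemma}\label{lem:test}
Let $t$ be a term and let $\kappa_1,\ldots,\kappa_H$ be blockers. The position
\begin{equation}\label{eq:mid}
(t,\ \theta,\ \delta^{2H-2},\ \kappa_1,\ldots,\kappa_H,\ \beta^H)
\end{equation}
has value $t$ if no $\kappa_i$ blocks $t$, and value $\theta$ otherwise.
\end{lemma}

\begin{proof}
Let $y\in\{t,\theta\}$ survive the first match. The reachable semifinal positions are then $(y,\delta,\kappa_i,\beta)$ and $(\delta,\delta,\kappa_i,\beta)$, for $i\in[H]$. By Lemma~\ref{lem:types}(d),
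\[
(y*\kappa_i)*(y*\beta)=(y*\kappa_i)*y=y*\kappa_i\,,\qquad
(\delta*\kappa_i)*(\delta*\beta)=\delta*\beta=\beta\,.
\]
By \eqref{eq:semi}, these positions have values $y*\kappa_i$ and $\beta$, respectively. Now apply Lemma~\ref{lem:dom}. If $y$ beats every $\kappa_i$, the value after the first match is $y$. Otherwise it is a blocker, since the $\kappa_i$ that beat $y$ also beat $\beta$.

For $y=\theta$ the value is therefore $\theta$. For $y=t$ it is $t$ if no $\kappa_i$ blocks $t$, and a blocker otherwise. Lemma~\ref{lem:types}(c) then decides the first match as claimed.
\end{proof}

At the end of the first round of $\mathbf w$, let $\kappa_i$ be the survivor of the pair $k_i,k_i'$. Call a term \emph{free} if none of $\kappa_1,\ldots,\kappa_H$ blocks it.

\begin{lemma}\label{lem:free}
If a free term beats all other free terms, then it is the value of the position at the end of the first round.
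\end{lemma}

\begin{proof}
The positions reachable after $\log_2H$ further rounds have the form \eqref{eq:mid}, where $t$ is any term and each $\kappa_i$ is either kept or replaced by $\omega$. By Lemma~\ref{lem:test}, such a position has value $t$ if $t$ is free and nothing has been replaced, and value $\theta$ otherwise. So the set of values consists of all free terms and $\theta$. Every term beats $\theta$, and Lemma~\ref{lem:dom} applies.
\end{proof}

\begin{theorem}\label{thm:pspace}
Given a profile with three voters, a bracket and a candidate $x$, it is PSPACE-complete to decide whether $x$ is the strategic winner.
\end{theorem}

\begin{proof}
Recursion \eqref{eq:rec} has depth $m-1$, so it can be evaluated in polynomial space.

For hardness, consider the first round of $\mathbf w$. Its only matches between different types are exit $1$, the choice of $\xi_1$, exit $2$, the choice of $\xi_2$, and so on, in this order.

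Suppose that exit $j$ is the first exit taken. Then $t_1,\ldots,t_{j-1}$ are blocked, and so are all terms of color $j+1$. Whatever the later results of this round, $t_j$ is free, since only the discarded $k_{2j-1}$ and the discarded $k'_{2i-1}$ with $i<j$ could block it. Every other free term has color $j-1$, or has color $j$ and a larger index. By Lemmas~\ref{lem:types}(a) and~\ref{lem:free}, taking exit $j$ therefore has value $t_j$.

Define $\Phi_{r+1}=\psi$ and $\Phi_j=\exists\xi_j\,\neg\Phi_{j+1}$ for $j\in[r]$. Since $r$ is even, $\Phi_1$ is equivalent to $\Phi$. Let $P_j$ be a position reached by declining exits $1,\ldots,j-1$ and choosing values for $\xi_1,\ldots,\xi_{j-1}$. We claim that, for these values,
\begin{equation}\label{eq:claim}
s(P_j)=t_j\ \text{ if $\Phi_j$ is true},\qquad s(P_j)\text{ is a term of color $j+1$ otherwise}.
\end{equation}
For $j=r+1$, the free terms are $t_{r+1}$ and the terms of the unsatisfied clauses. By Lemma~\ref{lem:free}, the value is the term of the first unsatisfied clause if there is one, and $t_{r+1}$ otherwise. This proves \eqref{eq:claim} for $j=r+1$.

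Let $j\leq r$ and assume \eqref{eq:claim} for $j+1$. Taking exit $j$ has value $t_j$. Declining it has as value the product of the values of the two positions $P_{j+1}$. If $\Phi_j$ is true, then one factor has color $j+2$ and the other has color $j+1$ or $j+2$. The product has color $j+2$, so $t_j$ beats it and $s(P_j)=t_j$. If $\Phi_j$ is false, then both factors equal $t_{j+1}$, and $s(P_j)=t_j*t_{j+1}=t_{j+1}$. This proves \eqref{eq:claim}.

Thus $s(\mathbf w)=t_1$ if and only if $\Phi$ is true. Replace the types by copies, and let $x$ be the first candidate of the bracket. The only two copies of $t_1$ meet in the first match. If $s(\mathbf w)=t_1$, then whichever copy survives goes on to win, and all voters prefer $x$ to the other copy. Hence $x$ is the strategic winner if and only if $\Phi$ is true. The construction takes polynomial time.
\end{proof}

We can now classify all sizes of the commission.

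\begin{corollary}
Fix $k\geq1$ and consider strict profiles with $\#R=k$. If $k\in\{1,2,4\}$, then one candidate beats all others and wins every bracket, under sincere and under strategic voting. For every other $k$, Theorems~\ref{thm:fix}, \ref{thm:all} and~\ref{thm:pspace} hold with $k$ voters.
\end{corollary}

\begin{proof}
A voter supports at most two arrows of a directed triangle, so a triangle requires $3(\lfloor k/2\rfloor+1)\leq2k$. This fails for $k\in\{1,2,4\}$. The majority graph is then transitive, and its top candidate always wins; for strategic voting, use Lemma~\ref{lem:dom}. Doubling every list, or adding a list and its reverse~\cite{McGarvey}, preserves the majority graph. Starting from three voters, these operations give every odd $k\geq3$ and every even $k\geq6$.
\end{proof}

Finally, we show that strategic voting does not remove the phenomenon found in~\cite{DD}.

\begin{theorem}\label{thm:strall}
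Let $n\geq3$. Divide $m=2^n$ candidates into ordered classes $A,B,C$ of sizes as equal as possible. For the lists $(A,B,C)$, $(B,C,A)$, $(C,A,B)$, every candidate is the strategic winner of some bracket.
\end{theorem}

\begin{proof}
We have $A\to B\to C\to A$, and each class has between $m/4$ and $3m/8$ members. By symmetry, it suffices to treat $z\in A$. Divide the bracket into eighths. Fill the fourth eighth from $B$ and the last two from $C$. Put one more member of $B$ in the first eighth, all of $A\setminus\{z\}$ in the first three eighths, and $z$ in the fifth. Complete the bracket arbitrarily.

A reachable semifinal position has the form $(y_1,y_2,y_3,c)$, with $y_3\in B\cup C\cup\{z\}$ and $c\in C$. By \eqref{eq:semi}, its value is $f(y_1)*f(y_2)$, where $f(y)=(y*y_3)*(y*c)$ is described by the table
\[
\begin{array}{c|ccc}
&y\in A&y\in B&y\in C\\\hline
y_3=z&C&z&C\\
y_3\in B&C&B&B\\
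y_3\in C&C&B&C
\end{array}
\]
The value is thus $z$ if $y_1,y_2\in B$ and $y_3=z$, and otherwise it lies in $B\cup C$. It lies in $B$ if $y_3\neq z$ and at least one of $y_1,y_2$ is in $B$.

Consider a reachable position at the start of the quarterfinals. The second quarterfinal always offers a choice $y_2\in B$, and the third always offers a choice $y_3\neq z$. Fix the survivor $y_1$ of the first, and apply Lemma~\ref{lem:dom}. If $y_1\notin B$ or $z$ has been eliminated, then the value lies in $B$. Otherwise, a choice $y_2\in B$ has value $z$ and a choice $y_2\notin B$ has its value in $B$, so the value is $z$.

Hence every quarterfinal position has its value in $B\cup\{z\}$. The value is $z$ if $z$ survives and the survivor of the first eighth is in $B$, and such a position is reachable. Since $z\to B$, Lemma~\ref{lem:dom} shows that $z$ is the strategic winner.
\end{proof}

In particular, strategic voters can be led to elect a candidate whom they unanimously rank below $\lceil m/3\rceil-1$ others. This cannot happen with an amendment agenda~\cite{Miller}.

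\section{Conclusion}\label{sec:con}

Three voters suffice to make the fixing problem NP-complete. With three sincere voters, the profiles admitting all candidates as winners cannot be recognized in polynomial time unless $\mathrm{P}=\mathrm{NP}$, nor even separated from profiles with at most $m^\varepsilon$ possible winners. With three strategic voters and matches held in the order of the board, determining the outcome of a single bracket is PSPACE-complete.

We have not determined the complexity of \emph{choosing} a bracket for strategic voters. That problem lies in PSPACE, but Theorem~\ref{thm:pspace} does not imply that it is hard, because our reduction prescribes the bracket. It would also be interesting to know whether Theorem~\ref{thm:pspace} holds with a bounded number of types, and whether $m^\varepsilon$ in Theorem~\ref{thm:all} can be replaced by a power of $\log m$.

\end{document}
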